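# A SHORT PROOF OF LOGARITHMIC EFFICIENCY FOR INDICATOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the importance sampling estimator of Giesecke and Shkolnik (2010) for the probability that a Markov chain on $\{0,1\}^n$ with absorbing components makes at least $\mu n$ transitions by a fixed time. They state that it is logarithmically efficient under two conditions: the normalized total transition rate stays below a constant less than one, and the Poisson rate function takes asymptotically equivalent values at the extremes of that rate. We give a short, elementary proof under the same conditions. It uses two pathwise bounds on the likelihood ratio and one Poisson point probability, and it yields the logarithmic asymptotics of every positive moment of the estimator.

## 1 INTRODUCTION

An indicator Markov chain $M=(M^1,\dots,M^n)$ records which of $n$ events have occurred. Each component starts at 0 and may jump once, to 1, at a rate that depends on time and on the state of the other components. The events may be defaults in a credit portfolio or failures in a system of machines. In either case, risk is measured by the upper tail of the count $C=M^1+\dots+M^n$. For a fixed horizon $T>0$ and a fixed $\mu\in(0,1)$, put

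$$k=k_n=\lceil\mu n\rceil,\qquad \xi_n=\{C_T\ge k\}. \tag{1}$$

Giesecke and Shkolnik (2010) estimate $\mathbb P(\xi_n)$ by sampling from a measure $\mathbb Q$ under which $C$ is a stopped Poisson process of rate $k/T$. Their Theorem 1 asserts logarithmic efficiency under conditions (8) and (9) below. Their argument bounds the second moment of the estimator through the likelihood ratio, but treats the first moment separately under $\mathbb P$. It relies on a thinning comparison with an auxiliary Poisson process, an asymptotic analysis of the Poisson tail, and the central limit theorem.

This paper proves the same theorem without these three tools. The observation is that the likelihood ratio can be bounded from below on $\{C_T=k\}$ as easily as it is bounded from above on $\xi_n$. That single value of the count has $\mathbb Q$-probability at least $1/(ek)$, so one pair of inequalities determines the first and second moments together.

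The estimator, the hypotheses and the upper bound (11) are due to Giesecke and Shkolnik. Obtaining a lower bound by restricting to an event on which the likelihood ratio is controlled is the classical idea behind Cramér's theorem, and the use of a single lattice point is familiar from the method of types (Dembo and Zeitouni 1998, Chapter 2). Our contribution is to show that these ideas reduce the theorem to a few lines. Related efficiency results concern other schemes or other hypotheses. Deng, Giesecke, and Lai (2012) use resampling, and Djehiche, Hult, and Nyquist (2016) use subsolutions of a Hamilton–Jacobi equation. Guyader and Touchette (2020) characterize efficiency when the observable and the log-likelihood ratio satisfy a joint large deviation principle. We use none of these results.

The standing assumptions are those of Giesecke and Shkolnik. For each $n$, the chain $M$ starts at $(0,\dots,0)$ and its components never jump together. In state $B\in\{0,1\}^n$ at time $t$, component $i$ jumps under $\mathbb P$ at rate $p_n^i(t,B)$. This rate is measurable in $t$, positive if $B^i=0$, and zero if $B^i=1$. We write $p_n=\sum_i p_n^i$ for the total rate, $S_1<S_2<\cdots$ for the transition times, and $1_n=(1,\dots,1)$ for the terminal state.

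## 2 RARE EVENT REGIME

The regime is described by comparing the total rate with $k/T$, the rate that would produce $k$ transitions on average. Define

$$\alpha_n=\inf\frac{Tp_n(s,B)}{k},\qquad \beta_n=\sup\frac{Tp_n(s,B)}{k}, \tag{2}$$

where both extrema are over $s\in[0,T]$ and $B\ne1_n$. Only those $n$ with $\beta_n<\infty$ will concern us. The Poisson rate function is

$$\varphi(x)=x-1-\log x,\qquad \varphi(0)=\infty. \tag{3}$$

Since $\varphi(1)=0$ and $\varphi'(x)=-(1-x)/x$, it is positive and decreasing on $(0,1)$. We do not need to show in advance that $\xi_n$ is rare, because this will follow from the proof.

## 3 IMPORTANCE SAMPLING

Under the importance measure $\mathbb Q$, the chain has rates

$$q_n^i(t,B)=\frac kT\,\frac{p_n^i(t,B)}{p_n(t,B)},\qquad B\ne1_n, \tag{4}$$

and $1_n$ remains absorbing. These rates sum to $k/T$. Hence, under $\mathbb Q$, the count $C$ is a Poisson process of rate $k/T$ stopped at its $n$th jump.

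To compute the likelihood ratio, consider a path with exactly $m$ transitions in $[0,T]$, occurring at times $s_1<\dots<s_m$ in components $i_1,\dots,i_m$. Multiplying the jump rates and the probabilities of holding between jumps gives its $\mathbb P$-density,

$$\prod_{j=1}^m p_n^{i_j}(s_j,M_{s_j-})\;\exp\Big(-\int_0^Tp_n(s,M_s)\,ds\Big).$$

Its $\mathbb Q$-density has the same form with $q$ in place of $p$. Let $\tau=S_n\wedge T$ and $V_s=Tp_n(s,M_{s-})/k$. By (4), each jump contributes a factor $V_{s_j}$ to the quotient of the two densities, and both total rates vanish after $S_n$. The likelihood ratio is therefore

$$Z_T=\Big(\prod_{j=1}^{C_T}V_{S_j}\Big)\exp\Big(\frac kT\int_0^\tau(1-V_s)\,ds\Big). \tag{5}$$

This is formula (26) of Giesecke and Shkolnik (2010) with their parameter $\theta_n=k/T$. By (2),

$$\alpha_n\le V_s\le\beta_n,\qquad 0<s\le\tau. \tag{6}$$

The estimator is $Y_n=Z_T\mathbf 1(\xi_n)$, and its $\mathbb Q$-mean is $\mathbb P(\xi_n)$.

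## 4 LOGARITHMIC EFFICIENCY

The estimator is called *logarithmically efficient* when

$$\liminf_{n\to\infty}\rho_n=2,\qquad\text{where}\quad \rho_n=\frac{\log\mathbb E_{\mathbb Q}[Y_n^2]}{\log\mathbb E_{\mathbb Q}[Y_n]}. \tag{7}$$

The following statement is Theorem 1 of Giesecke and Shkolnik (2010), with the additional conclusion (10).

**Theorem 1.** *Suppose that the sequences in (2) satisfy*

$$\limsup_{n\to\infty}\beta_n<1, \tag{8}$$

$$\liminf_{n\to\infty}\frac{\varphi(\beta_n)}{\varphi(\alpha_n)}=1. \tag{9}$$

*Then, for every fixed $r>0$,*

$$\lim_{n\to\infty}\frac{\log\mathbb E_{\mathbb Q}[Y_n^r]}{k_n\,\varphi(\alpha_n)}=-r. \tag{10}$$

*In particular, $\rho_n\to2$, so $Y_n$ is logarithmically efficient.*

*Proof.* Drop the index $n$ from $\alpha_n$ and $\beta_n$. By (8), (9) and $\mu<1$, there is a constant $b<1$ such that $0<\alpha\le\beta\le b$ and $k<n$ for all large $n$. We consider only such $n$.

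On $\xi_n$, the product in (5) has at least $k$ factors, each at most $\beta<1$. On $\{C_T=k\}$, it has exactly $k$ factors, and $\tau=T$. Thus (5) and (6) give

$$Y_n\le\big(\beta e^{1-\alpha}\big)^k \quad\text{everywhere}, \tag{11}$$

$$Y_n\ge\big(\alpha e^{1-\beta}\big)^k \quad\text{on }\{C_T=k\}. \tag{12}$$

Since $k<n$ and $\log(k-1)!\le\int_1^k\log x\,dx=k\log k-k+1$, we have

$$\mathbb Q(C_T=k)=\frac{e^{-k}k^k}{k!}\ge\frac1{ek}.$$

Raising (11) and (12) to the power $r$, and taking expectations and then logarithms, we obtain

$$-\varphi(\alpha)-(\beta-\alpha)-\frac{\log(ek)}{rk}\;\le\;\frac{\log\mathbb E_{\mathbb Q}[Y_n^r]}{rk}\;\le\;-\varphi(\beta)+(\beta-\alpha). \tag{13}$$

It remains to note that

$$\varphi(\alpha)-\varphi(\beta)=\int_\alpha^\beta\frac{1-x}{x}\,dx\;\ge\;(1-b)(\beta-\alpha)\;\ge\;0. \tag{14}$$

Together with (9), this shows that $\varphi(\beta)/\varphi(\alpha)\to1$ and $(\beta-\alpha)/\varphi(\alpha)\to0$. Also $\varphi(\alpha)\ge\varphi(b)>0$ and $k\to\infty$. So after division by $\varphi(\alpha)$, both outer terms of (13) tend to $-1$, which proves (10). The quotient of the cases $r=2$ and $r=1$ gives $\rho_n\to2$. $\square$

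The case $r=1$ shows that $\log\mathbb P(\xi_n)\sim-k_n\varphi(\alpha_n)$, so the events $\xi_n$ are indeed rare. The cases $r>2$ give logarithmic efficiency of higher order, a notion studied by L'Ecuyer et al. (2010). The proof does not require $\alpha_n$ or $\beta_n$ to converge, and it allows them to tend to zero.

The argument also settles two points in the printed proof of Giesecke and Shkolnik (2010). First, their display (38) is a lower bound on $\mathbb P(\xi_n)$ and so calls for a Poisson process slower than $C$, whereas the text invokes a faster one. Our bound (12) makes either comparison unnecessary. Second, their last step needs $\log(\beta_n/\alpha_n)=o(\varphi(\alpha_n))$, but the inequality cited for it, their (41), bounds this logarithm from below. In the proof above, (14) controls the error term in the required direction.
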